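# Probabilistic Forecast Reconciliation: When One Analytic Projection Recovers Several Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reconciliation maps a forecast of $n$ series onto the subspace, of dimension $m<n$, where their linear constraints hold. At a single forecast origin, a linear mapping is known to recover the true predictive distribution if the base and true distributions are elliptical of the same form. We drop ellipticity and treat finitely many origins with one mapping. This mapping is generally nonlinear, but it is real analytic, has full rank and leaves coherent points unchanged. For one origin and a positive continuous base density, such a mapping exists if and only if the truth has a positive lower semicontinuous density. For several origins, we assume continuous densities and a tail condition on the base forecasts. The true densities, together with all their small local perturbations, can then be recovered by such mappings if and only if they can be recovered by arbitrary randomised rules. Examples show that none of the tail condition, the perturbation requirement and the finiteness of the set of origins can simply be removed. The results concern existence, and no estimator is proposed.

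**Keywords:** Forecasting, Hierarchical Time Series, Comparison of Experiments, Transport of Measures.

## 1 Introduction

Sales, electricity generation and tourist flows are recorded at several levels of aggregation, and forecasts made separately for each level seldom add up. Reconciliation corrects such base forecasts after they have been produced. For point forecasts the usual correction is a linear projection, such as OLS (Hyndman et al., 2011) or MinT (Wickramasuriya et al., 2019).

Panagiotelis et al. (2023), hereafter PGAH, define a reconciled probabilistic forecast as the image of the base distribution under a continuous mapping into the coherent subspace. Their central result (Theorem 4.3 in the version of May 2022) is that a linear mapping recovers an elliptical true distribution from an elliptical base forecast of the same form, whatever its location and scale. Their Theorem 4.4 obtains a projection when the base forecast is unbiased and a rank condition holds. Later work shows that MinT is the best linear projection for the log score in the Gaussian case (Wickramasuriya, 2024), develops reconciliation by conditioning (Zambon et al., 2024), and treats nonlinear constraints (Biswas et al., 2026).

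The recovery theorem has three limitations. The shape of the base forecast must already be correct. The recovering mapping will usually alter points that were coherent to begin with. Finally, the mapping is tailored to one forecast origin, whereas the score optimisation algorithm of PGAH fits a single mapping to a whole window of origins.

Some relevant results come from outside forecasting. At one origin, shape can be corrected by changes of variables such as those of Rosenblatt (1952) and Moser (1965); see Schoenfeld (1975) for continuous mappings between more general spaces. The smoothness of a change of variables is limited by that of the densities, since a smooth diffeomorphism takes a smooth density to a smooth density. For several origins, Blackwell (1953) determines what a *randomised* rule can achieve. The removal of randomisation goes back to Dvoretzky et al. (1951). The closest results to ours that we know are those of Shen et al. (2019) and Wang and Zhang (2022). They replace the rule by a *measurable* mapping, provided the source distributions admit a continuous variable independent of their likelihood ratios. They do not provide the continuity that the definition of PGAH requires.

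This paper makes three contributions. First, for continuous densities at finitely many origins, and under a tail condition, we show that a randomised rule containing some noise can be replaced exactly by one real analytic projection. This yields a necessary and sufficient condition for recovery that is stable under small perturbations. Second, for one origin and a positive continuous base density, we identify all the distributions that analytic projections can recover. No assumption on shape, bias or rank is needed, and the true density may be nowhere differentiable. Third, we show what can go wrong when the hypotheses are removed.

Linearity has to be given up, because linear images of a Gaussian are Gaussian. Our mappings also depend on the true distributions, as those of PGAH do. We give no global bound on their derivatives, and we do not cover base forecasts without densities.

Section 2 summarises the results informally, and Section 3 sets out the definitions. Section 4 contains the recovery theorems, Section 5 examines their limits, and Section 6 concludes. The longer proofs are in Appendix A.

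## 2 Outline of Main Results

- An *analytic projection* (**Definition 3.1**) shares three properties of OLS and MinT. It is given by an everywhere convergent power series, its derivative has full rank, and it does not move coherent points.

- **Theorem 4.1** concerns continuous densities at finitely many origins. If the truths can be obtained from the base forecasts by a noisy randomised rule, and a tail condition holds, then one analytic projection recovers all of them.

- **Theorem 4.2** gives an equivalence. For continuous densities and base forecasts with balanced tails, analytic projections and randomised rules solve exactly the same *stable* recovery problems.

- **Theorem 4.3** settles the case of one origin with a positive continuous base density. **Corollary 4.4** adds that, if the true density is positive and continuous, the projection can stay almost as close to a chosen linear method as any recovering mapping can.

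- **Corollary 4.5** gives Gaussian problems that an analytic projection solves and no linear reconciliation does. **Theorem 5.1** collects three obstructions to recovery.

## 3 Hierarchical Probabilistic Forecasts at Several Origins

### 3.1 Reconciliation mappings

Throughout, $1\le m<n$. The $n\times m$ summing matrix $S$ has rank $m$, and its columns span the coherent subspace $\mathfrak s$. A reconciliation mapping has the form $\psi(y)=Sg(y)$ with $g:\mathbb R^n\to\mathbb R^m$. We write $g_\#\hat\nu$ for the image of a measure $\hat\nu$ under $g$, and identify absolutely continuous measures with their densities. Lebesgue measure is denoted by $|\cdot|$.

There are $T<\infty$ forecast origins. At origin $t$, the base forecast $\hat\nu_t$ has density $\hat f_t$ on $\mathbb R^n$. The true distribution $\nu_t$ of the bottom-level series has density $f_t$ on $\mathbb R^m$. Stack these as $\hat{\boldsymbol f}=(\hat f_1,\dots,\hat f_T)'$ and $\boldsymbol f=(f_1,\dots,f_T)'$. The mapping *recovers* $\boldsymbol f$ if $g_\#\hat\nu_t=\nu_t$ for every $t$. It then attains, at every origin, the best possible expected value of any proper score.

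**Definition 3.1** (Analytic Projection). The mapping $\psi=Sg$ is an analytic projection if

1. $g$ is the restriction of an entire mapping $\mathbb C^n\to\mathbb C^m$;
2. $Dg(y)$ has rank $m$ for every $y\in\mathbb R^n$;
3. $\psi(y)=y$ for every $y\in\mathfrak s$.

### 3.2 Randomised reconciliation

A *rule* is a Markov kernel $\kappa$ from $\mathbb R^n$ to $\mathbb R^m$. It recovers $\boldsymbol f$ if $\int\hat{\boldsymbol f}(y)\kappa(y,\cdot)\,dy=\boldsymbol f$. Every measurable mapping defines a rule. By Blackwell's theorem (Blackwell, 1953; Torgersen, 1991), a recovering rule exists exactly when

$$\int\Lambda(\boldsymbol f(b))\,db\le\int\Lambda(\hat{\boldsymbol f}(y))\,dy\tag{1}$$

for every convex, positively homogeneous $\Lambda:\mathbb R^T\to\mathbb R$. In words, the base forecasts must distinguish the origins at least as well as the truths do.

**Definition 3.2** (Noisy and Locally Bounded Rules). A rule $\kappa$ is *noisy* if, for each compact $Z\subset\mathbb R^m$, there is a Borel function $c_Z\ge0$, positive outside a compact set, such that

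$$\kappa(y,\mathcal B)\ge c_Z(y)|\mathcal B|\qquad\text{for all }y\text{ and all Borel }\mathcal B\subset Z.$$

It is *locally bounded* if, for each compact $K\subset\mathbb R^n$, there is a compact $Z$ with $\kappa(y,Z)=1$ for all $y\in K$.

Mixing any rule with a positive continuous density, with an arbitrarily small weight, makes it noisy. Every continuous mapping is locally bounded.

**Definition 3.3** (Stable Recovery). A class of rules recovers $\boldsymbol f$ *stably* if, for each compact $Z$, there is $\varepsilon>0$ with the following property. Whenever $\boldsymbol e:\mathbb R^m\to\mathbb R^T$ is continuous, vanishes outside $Z$, integrates to zero and has $\|\boldsymbol e\|_\infty\le\varepsilon$, some member of the class recovers $\boldsymbol f+\boldsymbol e$.

### 3.3 Tails of the base forecasts

**Definition 3.4** (Tail Conditions). The base forecasts are *independent at infinity* if no combination $\boldsymbol c'\hat{\boldsymbol f}$ with $\boldsymbol c\neq\boldsymbol 0$ vanishes outside a compact set. They have *balanced tails* if every such combination that is nonnegative outside a compact set is positive everywhere.

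The second condition implies the first. For $T=1$ it only says that the base density is positive.

For general $T$, positive densities have balanced tails if each one dominates the others along some sequence tending to infinity, in the sense that $\hat f_s/\hat f_t\to0$ for all $s\ne t$. Indeed, nonnegativity along that sequence forces $c_t\ge0$. This covers nonsingular Gaussian forecasts with a common covariance whose means are distinct vertices of their convex hull. It also covers Gaussian forecasts with arbitrary means if, for each $t$, some $v$ satisfies $v'\hat\Sigma_t^{-1}v<v'\hat\Sigma_s^{-1}v$ for all $s\ne t$.

## 4 Recovery of the True Predictive Distributions

### 4.1 Several forecast origins

The following is our main result.

**Theorem 4.1** (Simultaneous recovery). *Let $\hat{\boldsymbol f}$ and $\boldsymbol f$ be continuous, and suppose that a noisy rule $\kappa$ recovers $\boldsymbol f$. Assume that either*

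*(i) the base forecasts have balanced tails, or*

*(ii) they are independent at infinity and $\kappa$ is locally bounded.*

*Then an analytic projection $Sg$ recovers $\boldsymbol f$. Given a bounded continuous function $\ell$ on $\mathbb R^n\times\mathbb R^m$ and $\varepsilon>0$, it can be chosen so that, for every $t$,*

$$\left|\int\ell(y,g(y))\,\hat\nu_t(dy)-\iint\ell(y,b)\,\kappa(y,db)\,\hat\nu_t(dy)\right|<\varepsilon.\tag{2}$$

*Proof.* See Appendices A.1–A.4. □

The proof removes the randomisation on one ball after another. The error made on each ball is cancelled exactly by adjusting the rule further out. In the limit no randomisation remains.

**Theorem 4.2** (Characterisation of stable recovery). *Let $\hat{\boldsymbol f}$ and $\boldsymbol f$ be continuous, and let the base forecasts have balanced tails. The following are equivalent.*

*(a) A noisy rule recovers $\boldsymbol f$.*

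*(b) Analytic projections recover $\boldsymbol f$ stably.*

*(c) Arbitrary rules recover $\boldsymbol f$ stably.*

*Proof.* See Appendix A.5. □

Under these assumptions, (1) is therefore necessary for recovery by an analytic projection, and it is sufficient if it survives small local perturbations of $\boldsymbol f$. If (1) holds without that margin, one can still recover $(1-\eta)f_t+\eta h$ for all $t$ at once, for any $\eta\in(0,1)$ and any positive continuous density $h$. If all origins share one positive continuous true density, then (a) always holds: take $\kappa(y,\cdot)$ to be that density.

### 4.2 One forecast origin

With one origin, no stability requirement is needed.

**Theorem 4.3** (Distributions recoverable at one origin). *Let the base forecast have a positive continuous density. An analytic projection recovers a distribution $\nu$ on $\mathbb R^m$ if and only if $\nu$ has a lower semicontinuous density with values in $(0,\infty]$.*

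*Proof.* See Appendix A.6. □

The projection need not be far from a familiar method. Let $d_W$ denote the Wasserstein distance for the metric $\min(1,\|b-b'\|)$.

**Corollary 4.4** (Size of the correction). *Let $T=1$, let both densities be positive and continuous, and let $g^*:\mathbb R^n\to\mathbb R^m$ be continuous. Taking the infimum over all analytic projections $Sg$ that recover $\nu$,*

$$\inf_g\int\min\big(1,\|g(y)-g^*(y)\|\big)\,\hat\nu(dy)=d_W(g^*_\#\hat\nu,\nu).$$

*Proof.* The pair $(g^*,g)$ couples $g^*_\#\hat\nu$ with $\nu$, which gives the lower bound. For the upper bound, let $\gamma(b',\cdot)$ be the conditional distribution in an optimal coupling. The rule $(1-\eta)\gamma(g^*(y),\cdot)+\eta\nu$ is noisy and recovers $\nu$. Apply (2) and let $\eta$ and $\varepsilon$ tend to zero. □

### 4.3 Elliptical distributions

Theorem 4.3 applies to any elliptical base and true distributions with positive continuous densities. Their locations, scales and generators may all differ. When the generators agree, Corollary 4.4 shows that the linear solution of PGAH is a limit in probability of recovering *projections*, even if their rank condition fails.

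With several origins, nonlinearity can be necessary even when every distribution is Gaussian.

**Corollary 4.5** (Gaussian forecasts). *Let $\hat\nu_t=\mathcal N(\hat\mu_t,\hat\Sigma)$, where $\hat\Sigma$ is positive definite and the means are distinct vertices of their convex hull. Let $\nu_t=\mathcal N(d+G\hat\mu_t,\Omega)$, where $\Omega-G\hat\Sigma G'$ is positive definite. Then one analytic projection recovers all the $\nu_t$. If the differences $\hat\mu_t-\hat\mu_1$ span a space of dimension greater than $n-m$, no linear reconciliation does so.*

*Proof.* The rule $\mathcal N(d+Gy,\Omega-G\hat\Sigma G')$ is noisy and recovers the truths, so Theorem 4.1(i) applies.

For the last claim, change coordinates so that $\hat\Sigma=I$, and let $\Pi$ be the orthogonal projector onto the span of the differences. A solution $d_1+G_1y$ must satisfy $G_1\Pi=G\Pi$ and $G_1G_1'=\Omega$. Hence $G_1(I-\Pi)G_1'=\Omega-G\Pi G'$. The right side is positive definite, while the left side has rank below $m$. □

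## 5 Limits to Recovery

Choose linear coordinates $y=(u,w)\in\mathbb R^m\times\mathbb R^{n-m}$ in which $Sb=(b,0)$.

**Theorem 5.1** (Three obstructions).

*(a) Let $\hat{\boldsymbol f}$ be continuous. Suppose that some $\boldsymbol c'\hat{\boldsymbol f}$ is nonnegative outside a compact set $K$ and negative somewhere. Then some positive continuous $\boldsymbol f$ is recovered by a noisy rule but by no continuous mapping.*

*(b) There are two Gaussian base forecasts with balanced tails, and two positive continuous true densities satisfying (1), that are recovered by no smooth mapping and by no continuous mapping with $\psi(y)=y$ on $\mathfrak s$.*

*(c) If a measurable $g$ sends $\mathcal N(\hat\mu,I)$ to the same distribution $\nu$ for all $\hat\mu$ in a nonempty open set, then $\nu$ is a point mass.*

*Proof.* (a) Choose a continuous $\phi$ with $0\le\phi\le1/2$ and $\int\phi\,\boldsymbol c'\hat{\boldsymbol f}<0$. Let $\boldsymbol f$ be the output of the noisy rule

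$$\phi(y)\mathcal N(0,2I)+(1-\phi(y))\mathcal N(0,I).$$

Then $\boldsymbol c'\boldsymbol f(b)<0$ for all large $\|b\|$. If a continuous $g$ recovered $\boldsymbol f$, then $\boldsymbol c'\boldsymbol f$ would be nonnegative outside the compact set $g(K)$.

(b) Take $\mathcal N(0,I)$ and $\mathcal N(e_1,I)$, where $e_1$ is the unit vector along $u_1$. Let $\varphi$ be an increasing $C^1$ diffeomorphism of $\mathbb R$ that is not $C^2$. Let the truths be the images of the base forecasts under $(\varphi(u_1),u_2,\dots,u_m)$.

If $g$ recovers them, the test $\{g_1>\varphi(a)\}$ has the same size and power as the most powerful test $\{u_1>a\}$. By the Neyman–Pearson lemma, the two sets agree almost everywhere. Taking all rational $a$ gives $g_1=\varphi(u_1)$ almost everywhere, and everywhere if $g$ is continuous. Such a $g$ is not smooth and does not satisfy $g(u,0)=u$.

(c) For any Borel $\mathcal B$, the bounded function $\mathbb 1_{\mathcal B}(g)-\nu(\mathcal B)$ has mean zero under all these Gaussians. By completeness of the Gaussian location family it vanishes almost everywhere, so $\nu(\mathcal B)\in\{0,1\}$. □

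By part (a), balanced tails are necessary for the conclusion of Theorem 4.1(i) to hold for all admissible truths, except possibly in one borderline case. This is the case in which a nontrivial combination is nonnegative everywhere but has a zero. Part (b) shows that (1) alone is insufficient. Part (c) shows that a finite set of origins cannot be replaced by an arbitrary continuum.

## 6 Conclusions

For positive continuous densities at one origin, reconciliation can correct the shape of a base forecast as well as its location and scale, and an analytic projection suffices. For finitely many origins with continuous densities and balanced base tails, Blackwell's inequalities are the only obstacle to stable recovery by a single such projection.

Two questions remain open. One is to describe recovery when those inequalities hold without a margin. The other is to bound the complexity of a recovering projection, which would be needed in order to estimate it by score optimisation.

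## A Theorem Proofs

We use the coordinates $y=(u,w)$ of Section 5 and put $P(u,w)=u$, so that $P_\#q(u)=\int q(u,w)\,dw$. The third requirement of Definition 3.1 becomes $g(u,0)=u$.

Below, a *diffeomorphism* is a $C^\infty$ diffeomorphism of $\mathbb R^n$ equal to the identity outside a compact set. It is *supported in $W$* if that compact set can be taken inside $W$. Two classical results are needed, both for a connected open set $W\subset\mathbb R^n$.

- **Disc theorem** (Hirsch, 1976, Chapter 8, Theorem 3.1). Any two orientation-preserving smooth embeddings of the closed unit ball in $W$ differ by a diffeomorphism supported in $W$. Since $n\ge2$, removing finitely many disjoint embedded closed balls leaves $W$ connected. By induction, the statement extends to two finite families, each consisting of disjoint embeddings.

- **Moser's theorem** (Moser, 1965, in its compactly supported form). Suppose two smooth positive functions on $W$ agree outside a compact subset and their difference integrates to zero. Then, viewed as densities, one is the image of the other under a diffeomorphism supported in $W$.

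### A.1 Thin sets

Call a compact set $N\subset\mathbb R^n$ *thin* if each section $N(u)=\{w:(u,w)\in N\}$ has measure zero in $\mathbb R^{n-m}$. Write $N_\tau$ for its closed $\tau$-neighbourhood.

**Lemma A.1.** *Let $K$ be a closed ball centred at the origin, $q$ a continuous function, and $\Phi$ a diffeomorphism.*

*(a) If $N$ is thin, then $\sup_u|N_\tau(u)|\to0$ as $\tau\to0$.*

*(b) If $\Phi(\partial K)$ is thin, then $(P\Phi)_\#(q\mathbb 1_K)$ is continuous. If, in addition, diffeomorphisms $\Phi_k$ converge uniformly to $\Phi$ together with their first derivatives, then $(P\Phi_k)_\#(q\mathbb 1_K)\to(P\Phi)_\#(q\mathbb 1_K)$ uniformly.*

*(c) If $P\Phi$ is real analytic near $\partial K$, then $\Phi(\partial K)$ is thin.*

*Proof.* (a) Otherwise there are $\varepsilon>0$, $\tau_k\to0$ and $u_k\to u$ with $|N_{\tau_k}(u_k)|\ge\varepsilon$. For each $\tau>0$, these sections eventually lie in $N_\tau(u)$. Letting $\tau\downarrow0$ gives $|N(u)|\ge\varepsilon$, a contradiction.

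(b) We have
$$\Phi_\#(q\mathbb 1_K)=(q\circ\Phi^{-1})\,|\det D\Phi^{-1}|\,\mathbb 1_{\Phi(K)}.$$
This function is bounded, compactly supported and continuous off a thin set. Its integral over $w$ is therefore continuous, by dominated convergence. For $\Phi_k$, the first two factors converge uniformly on compact sets. The sets $\Phi_k(K)$ and $\Phi(K)$ differ only within distance $\|\Phi_k-\Phi\|_\infty$ of $\Phi(\partial K)$. Now apply (a).

(c) The fibre $F=(P\Phi)^{-1}(u)$ is a connected unbounded manifold, and it is real analytic near $\partial K$. Let $r$ be the radius of $K$. Near each point of $F\cap\partial K$, the analytic function $\|y\|^2-r^2$ on $F$ either vanishes identically or has a null zero set. Points of the first kind form an open and closed subset of $F$. This subset is bounded, so it is empty. Hence $F\cap\partial K$ is null in $F$. □

### A.2 Approximating a rule by a projected diffeomorphism

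The device of moving small cells by a diffeomorphism is familiar from approximation results such as Brenier and Gangbo (2003). Here we also need uniform control of the projected density, and this is where $n>m$ is used.

**Lemma A.2.** *Let $W$ be a bounded connected open set with thin boundary. Let $\pi_1,\dots,\pi_N\ge0$ be Borel functions on $W$ that sum to one. Let $h_1,\dots,h_N$ be continuous probability densities with compact supports in $P(W)$, and put*

$$d\mu=\sum_i\pi_i(y)h_i(b)\,dy\,db.$$

*For any continuous vector-valued functions $\boldsymbol q(y)$ and $\boldsymbol\ell(y,b)$, and any $\varepsilon>0$, there is a diffeomorphism $\Psi$ supported in $W$ such that*

$$\Big\|(P\Psi)_\#(\boldsymbol q\mathbb 1_W)-\sum_ih_i\int_W\pi_i\boldsymbol q\Big\|_\infty<\varepsilon,\qquad\Big\|\int_W\boldsymbol\ell(y,P\Psi(y))\,dy-\int\boldsymbol\ell\,d\mu\Big\|<\varepsilon.$$

*Proof.* Let $Z$ be the union of the supports of the $h_i$. By compactness there is $\delta>0$ such that each $b\in Z$ has a $w(b)$ for which the ball of radius $3\delta$ about $(b,w(b))$ lies in $W$. Fix $\sigma\in(0,\delta)$.

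*Step 1: discretisation.* For $r>0$, Vitali's covering theorem gives finitely many disjoint closed balls $B_k\subset W$, with centres $y_k$ and radii $r_k\le r$, such that $Y=W\setminus\bigcup_kB_k$ has $|Y|\le r$. We can choose $b_k\in Z$ so that

$$\mu_r:=\sum_k|B_k|\,\delta_{(y_k,b_k)}\longrightarrow\mu\quad\text{weakly as }r\to0.$$

To see this, draw the $b_k$ independently from the densities $\sum_ih_i|B_k|^{-1}\int_{B_k}\pi_i$. The integral of a continuous test function against $\mu_r$ has the correct limiting mean and has variance $O(r^n)$. A countable family of test functions determines weak convergence on $\overline W\times Z$. Thus $\mu_r\to\mu$ in probability, and suitable deterministic choices exist.

*Step 2: moving the balls.* Choose distinct $w_k$ within distance $\delta$ of $w(b_k)$. For small $\eta>0$, the ellipsoids

$$E_k=\{(b_k+\sigma\xi_1,\;w_k+\eta\xi_2):\|(\xi_1,\xi_2)\|\le1\}$$

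are disjoint, lie in $W$, and have total volume at most $|W|/2$. The disc theorem gives a diffeomorphism $\Xi$ supported in $W$ with

$$\Xi(y_k+r_k\xi)=(b_k+\sigma\xi_1,\;w_k+\eta\xi_2)\qquad(\|\xi\|\le1).$$

*Step 3: spreading the rest.* The set $W'=W\setminus\bigcup_kE_k=\Xi(Y)$ is open and connected, and its boundary is thin. Let $\omega_0$ be the smooth, bounded, positive density of the image of Lebesgue measure under $\Xi$. Then $\int_{W'}\omega_0=|Y|$.

Take $\zeta\in C_c^\infty(W')$ with $0\le\zeta\le1$, equal to one at points of $W'$ at distance at least $\tau$ from $\partial W'$. Put

$$\omega_1=(1-\zeta)\omega_0+a\zeta,\qquad a=\frac{\int\zeta\omega_0}{\int\zeta}.$$

For small $\tau$ we have $0<a\le4r/|W|$. Moser's theorem gives a diffeomorphism $\Theta$ supported in $W'$ that takes $\omega_0$ to $\omega_1$. Set $\Psi=\Theta\circ\Xi$.

By Lemma A.1(a), $P_\#\big((1-\zeta)\omega_0\mathbb 1_{W'}\big)$ tends to zero uniformly as $\tau\to0$. We may therefore fix $\tau$ so that

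$$(P\Psi)_\#\mathbb 1_Y\le Cr,\tag{3}$$

where $C$ depends only on $W$.

*Step 4: limits.* Let $\beta_\sigma$ be the probability density proportional to $(\sigma^2-\|b\|^2)_+^{(n-m)/2}$. It is continuous because $n>m$, and

$$(P\Psi)_\#\mathbb 1_{B_k}=|B_k|\,\beta_\sigma(\cdot-b_k).$$

By (3) and uniform continuity of $\boldsymbol q$ on $\overline W$, as $r\to0$ with $\sigma$ fixed,

$$(P\Psi)_\#(\boldsymbol q\mathbb 1_W)(b)=\int\boldsymbol q(y)\beta_\sigma(b-b')\,d\mu_r(y,b')+o(1)$$

uniformly in $b$. The integrands form a bounded equicontinuous family indexed by $b$. The right side therefore converges uniformly to $\sum_i(h_i*\beta_\sigma)\int_W\pi_i\boldsymbol q$. Choosing first $\sigma$ and then $r$ small proves the first inequality.

The second follows with the same order of choices, since $\|P\Psi-b_k\|\le\sigma$ on $B_k$, $|Y|\le r$ and $\mu_r\to\mu$. □

### A.3 Remainders

In this subsection and the next, the assumptions of Theorem 4.1 are in force. Let $K$ be empty or a closed ball centred at the origin. Define $\mathcal R(K)$ as the set of continuous functions of the form

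$$\boldsymbol\rho=\int_{K^c}\hat{\boldsymbol f}(y)\,\kappa(y,\cdot)\,dy,$$

where $\kappa$ is a noisy rule, required to be locally bounded in case (ii). Members of $\mathcal R(K)$ are nonnegative, and $\boldsymbol f\in\mathcal R(\emptyset)$.

We will use one observation twice. Let $y_i$ lie outside the compact set on which $c_Z$ may vanish. Every neighbourhood of $y_i$ then contains a Borel set $A_i$ of positive measure on which $c_Z$ is bounded away from zero. If the neighbourhood is small, $|A_i|^{-1}\int_{A_i}\hat{\boldsymbol f}$ is close to $\hat{\boldsymbol f}(y_i)$.

**Lemma A.3.** *Let $\boldsymbol\rho\in\mathcal R(K)$ be produced by $\kappa$, and let $Z$ be compact. There is $\varepsilon>0$, depending on $\kappa$ only through $c_Z$, such that $\boldsymbol\rho+\boldsymbol e\in\mathcal R(K)$ for every continuous $\boldsymbol e$ that vanishes outside $Z$, integrates to zero and has $\|\boldsymbol e\|_\infty\le\varepsilon$.*

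*Proof.* By independence at infinity, there are arbitrarily distant points $y_1,\dots,y_T$ at which the values of $\hat{\boldsymbol f}$ form a basis of $\mathbb R^T$. Choose bounded sets $A_i\subset K^c$ as above, so that the vectors $\boldsymbol v_i=\int_{A_i}\hat{\boldsymbol f}$ form a basis. Write $\boldsymbol e=\sum_ie_i\boldsymbol v_i$, and put

$$\kappa'(y,db)=\kappa(y,db)+\sum_i\mathbb 1_{A_i}(y)\,e_i(b)\,db.$$

Each $e_i$ integrates to zero, and $\kappa'\ge\kappa/2$ when $\varepsilon$ is small. Thus $\kappa'$ is a noisy rule, locally bounded if $\kappa$ is. It produces $\boldsymbol\rho+\boldsymbol e$. □

**Lemma A.4.** *Let $\boldsymbol\rho\in\mathcal R(K)$ be produced by $\kappa$. Let $K'\supset K$ be a larger closed ball centred at the origin, and put $U=K'\setminus K$. There are Borel functions $\pi_1,\dots,\pi_N\ge0$ on $U$ summing to one, and continuous compactly supported probability densities $h_1,\dots,h_N$, such that*

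$$\boldsymbol\rho-\sum_ih_i\int_U\pi_i\hat{\boldsymbol f}\in\mathcal R(K').$$

*For a given bounded continuous $\ell$, they can be chosen so that replacing $\kappa(y,\cdot)$ by $\sum_i\pi_i(y)h_i$ changes $\int_U\hat{\boldsymbol f}(y)\int\ell(y,b)\kappa(y,db)\,dy$ by as little as we wish.*

*Proof. Step 1: making the rule bounded on $U$.* In case (ii), put $\kappa_1=\kappa$. In case (i), fix a continuous probability density $h$ with compact support $Z_0$. Let $K''$ be a compact set containing $K'$ outside which $c_{Z_0}>0$.

Every value $\hat{\boldsymbol f}(y)$ is interior to the convex cone generated by $\{\hat{\boldsymbol f}(y'):y'\notin K''\}$. Otherwise, separation would give $\boldsymbol c\ne\boldsymbol 0$ with $\boldsymbol c'\hat{\boldsymbol f}\ge0$ outside $K''$ and $\boldsymbol c'\hat{\boldsymbol f}(y)\le0$, contradicting balanced tails. By compactness, $\hat{\boldsymbol f}(K')$ is interior to the cone generated by finitely many of these vectors. This remains true if the generators are perturbed slightly.

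We thus obtain finitely many bounded sets $A_i$ outside $K'$, on which $c_{Z_0}$ is bounded away from zero, such that

$$\hat{\boldsymbol f}(y)=\sum_ia_i(y)\boldsymbol v_i\quad(y\in K'),\qquad\boldsymbol v_i=\int_{A_i}\hat{\boldsymbol f},\qquad a_i\ge0.$$

The $a_i$ can be taken bounded and Borel. Indeed, by Carathéodory's theorem some linearly independent subset of the $\boldsymbol v_i$ suffices for each $y$, and we use the first such subset in a fixed list.

Let $Z_R$ be the closed ball of radius $R$ in $\mathbb R^m$, and define measures

$$\mu_i(\mathcal B)=\int_Ua_i(y)\,\kappa(y,\mathcal B\setminus Z_R)\,dy.$$

Their total masses tend to zero as $R\to\infty$. Put

$$\kappa_1(y,\cdot)=\begin{cases}\kappa(y,\cdot\cap Z_R)+\kappa(y,Z_R^c)\,h,&y\in U,\\[2pt]\kappa(y,\cdot)+\sum_i\mathbb 1_{A_i}(y)\big(\mu_i-\mu_i(\mathbb R^m)\,h\big),&y\notin U.\end{cases}$$

For large $R$ we have $\kappa_1\ge\kappa/2$ outside $U$, so $\kappa_1$ is a noisy rule. The change on $U$ subtracts $\sum_i\boldsymbol v_i(\mu_i-\mu_i(\mathbb R^m)h)$ from the output, and the change on the $A_i$ adds the same amount. Hence $\kappa_1$ still produces $\boldsymbol\rho$.

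In both cases, there is now a compact set $Z_1$ carrying $\kappa_1(y,\cdot)$ for all $y\in U$.

*Step 2: smoothing.* Let $Z$ be the closed unit neighbourhood of $Z_1$. Choose nonzero continuous functions $\theta_1,\dots,\theta_N\ge0$, supported in $Z$, with $\sum_i\theta_i\le1$ everywhere and equality on $Z_1$. Require each support to have diameter at most $\delta$. Put $h_i=\theta_i/\int\theta_i$, and define the kernel

$$H(b,\cdot)=\Big(1-\sum_i\theta_i(b)\Big)\delta_b+\sum_i\theta_i(b)\,h_i.$$

It sends a density $q$ to

$$qH=q+\sum_i\theta_i\Big(\int h_iq-q\Big).\tag{4}$$

In particular, it preserves Lebesgue measure restricted to any set containing $Z$. The composite rule $\kappa_2=\kappa_1H$ is therefore noisy, with the same $c_Z$ as $\kappa_1$, whatever the value of $\delta$. It is locally bounded in case (ii).

For $y\in U$ we have $\kappa_2(y,\cdot)=\sum_i\pi_i(y)h_i$, where $\pi_i(y)=\int\theta_i(b)\kappa_1(y,db)$. Splitting the output of $\kappa_2$ between $U$ and the complement of $K'$ gives

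$$\boldsymbol\rho H-\sum_ih_i\int_U\pi_i\hat{\boldsymbol f}\in\mathcal R(K').$$

By (4), $\boldsymbol\rho-\boldsymbol\rho H$ is continuous, vanishes outside $Z$ and integrates to zero. It tends to zero uniformly as $\delta\to0$. The tolerance in Lemma A.3 does not depend on $\delta$, so for small $\delta$ we may add this difference. This proves the first claim.

For the second claim, Step 1 changes the rule on $U$ with probability $\kappa(y,Z_R^c)$, and Step 2 moves points by at most $\delta$. Take $R$ large and then $\delta$ small, using uniform continuity of $\ell$ on $K'\times Z$. □

### A.4 Proof of Theorem 4.1

We construct increasing closed balls $K_j$ centred at the origin, with radii $r_j\to\infty$, together with entire mappings $g_j$ (real on $\mathbb R^n$) and diffeomorphisms $\Phi_j$. They will satisfy:

1. $\Phi_j$ is the identity on $\mathfrak s$, and $g_j(u,0)=u$;
2. $g_j=P\Phi_j$ near $K_j$;
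3. $\boldsymbol\rho_j:=\boldsymbol f-(g_j)_\#(\hat{\boldsymbol f}\mathbb 1_{K_j})\in\mathcal R(K_j)$.

Start with $K_0=\emptyset$, $g_0=P$ and $\Phi_0$ the identity. Suppose stage $j$ is complete. By Lemma A.1(c), $\Phi_j(\partial K_j)$ is thin.

*Step 1: the next ball.* Choose $r\ge j+1$ so that the open ball of radius $r$ contains $K_j$ and the support of $\Phi_j$. Let $K_{j+1}$ have radius $3r$, and put $U=K_{j+1}\setminus K_j$. Lemma A.4 provides $\pi_i$ and $h_i$ with

$$\boldsymbol\rho':=\boldsymbol\rho_j-\sum_ih_i\int_U\pi_i\hat{\boldsymbol f}\in\mathcal R(K_{j+1}).$$

*Step 2: widening the shell.* Choose $M>1$ so that every $h_i$ is supported in $\{\|b\|<Mr\}$. Take a smooth function $\alpha:[0,\infty)\to[1,M]$ that equals $1$ on $[0,r]$, equals $M$ on $[2r,\infty)$, and is real analytic on $(r,2r)$.

Multiply the vector field $(u\log\alpha(\|w\|),0)$ by a compactly supported smooth cutoff equal to one on the ball of radius $4Mr$. Its time-one flow $\Gamma$ is the identity on $\{\|w\|\le r\}$, and near $K_{j+1}$ it is given by $\Gamma(u,w)=(\alpha(\|w\|)u,w)$.

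Put $\Phi'=\Gamma\circ\Phi_j$. This is the identity on $\mathfrak s$ and agrees with $\Phi_j$ near $K_j$. Moreover,

$$\Phi'(\partial K_{j+1})=\big\{(u,w):\|u\|^2/\alpha(\|w\|)^2+\|w\|^2=9r^2\big\}.$$

For fixed $u$, the function $\tau\mapsto\|u\|^2/\alpha(\tau)^2+\tau^2$ is analytic and nonconstant on each of $(0,r)$, $(r,2r)$ and $(2r,\infty)$. On the middle interval, nonconstancy follows because its derivative tends to $2r$ as $\tau\downarrow r$. Each section of the displayed set is thus a countable union of spheres, so the set is thin.

The set $\operatorname{int}K_{j+1}\setminus(K_j\cup\mathfrak s)$ has two components if $n-m=1$, and one otherwise. Each contains a disc $\{\|u\|<r\}\times\{w_0\}$ with $\|w_0\|=2r$. Let $W$ be the image of a component under $\Phi'$. Then $W$ is bounded, connected and open, and $P(W)\supset\{\|b\|<Mr\}$. Its boundary lies in $\Phi'(\partial K_j)\cup\Phi'(\partial K_{j+1})\cup\mathfrak s$ and is therefore thin.

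Let $Z^*$ be the closed unit neighbourhood of $P\Phi'(K_{j+1})$. Let $\varepsilon^*$ be the tolerance given by Lemma A.3 for $\boldsymbol\rho'$, $K_{j+1}$ and $Z^*$.

*Step 3: removing the randomisation on $U$.* Apply Lemma A.2 to each $W$, with $\boldsymbol q=\Phi'_\#\hat{\boldsymbol f}$ and weights $\pi_i\circ(\Phi')^{-1}$. Let $\Phi''$ be $\Phi'$ followed by the resulting diffeomorphisms. Then $\Phi''$ is the identity on $\mathfrak s$, agrees with $\Phi_j$ near $K_j$, and agrees with $\Phi'$ on $\partial K_{j+1}$. Also $\Phi''(K_{j+1})=\Phi'(K_{j+1})$. Since the components cover $U$ up to a null set, we can arrange that

$$\big\|\boldsymbol f-(P\Phi'')_\#(\hat{\boldsymbol f}\mathbb 1_{K_{j+1}})-\boldsymbol\rho'\big\|_\infty<\varepsilon^*/2.\tag{5}$$

*Step 4: analytic approximation.* This step follows the method of Carleman (1927) and Whitney (1934). Let $\chi$ be a smooth compactly supported cutoff equal to one near $K_{j+1}$, and put $\Delta=\chi\,(P\Phi''-g_j)$. This function vanishes on $\mathfrak s$ and near $K_j$. Hence

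$$\Delta=\sum_iw_i\Delta_i,\qquad\Delta_i(u,w)=\chi_1(u,w)\int_0^1(\partial_{w_i}\Delta)(u,\tau w)\,d\tau,$$

where $\chi_1$ is a smooth compactly supported cutoff equal to one on the support of $\Delta$. Each $\Delta_i$ is smooth, compactly supported and zero on the ball $K_j$.

Let $\gamma_\eta(y)=(\pi\eta)^{-n/2}\exp(-y'y/\eta)$, and define

$$\Delta^\eta=\sum_iw_i\,(\Delta_i*\gamma_\eta).$$

This function is entire and vanishes on $\mathfrak s$. As $\eta\to0$, it converges to $\Delta$ in $C^1$ on real compact sets.

For $j\ge1$, it also tends to zero uniformly on the complex ball $\{\|z\|\le r_j/3\}$. Indeed, for such $z$ and real $y\notin K_j$,

$$|\gamma_\eta(z-y)|=(\pi\eta)^{-n/2}\exp\Big(\frac{\|\operatorname{Im}z\|^2-\|\operatorname{Re}z-y\|^2}{\eta}\Big)\le(\pi\eta)^{-n/2}e^{-r_j^2/(3\eta)}.$$

Now set

$$g_{j+1}=g_j+\Delta^\eta,\qquad\Phi_{j+1}=\Phi''+\big(\chi\,(\Delta^\eta-\Delta),\,0\big).$$

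For small $\eta$, $\Phi_{j+1}$ is a diffeomorphism, being a compactly supported $C^1$-small perturbation of $\Phi''$. Properties 1 and 2 hold by construction.

Consider the difference $\boldsymbol\rho_{j+1}-\boldsymbol\rho'$. It is continuous by Lemma A.1(b) and (c), and it integrates to zero. For small $\eta$ it vanishes outside $Z^*$. By (5) and Lemma A.1(b), its supremum norm is then below $\varepsilon^*$ once $\eta$ is small enough. Lemma A.3 gives property 3, which completes the induction.

*Step 5: the limit.* For $j\ge1$, let $\sigma_j$ be the minimum over $K_j$ of the $m$th singular value of $Dg_j$. It is positive by property 2. Fix $\delta>0$, to be chosen after the first stage. At each stage $j\ge1$, take $\eta$ small enough that, in addition,

$$\sup_{\|z\|\le r_j/3}\|g_{j+1}(z)-g_j(z)\|\le2^{-j},\qquad\|g_{j+1}-g_j\|_{C^1(K_j)}\le2^{-j-1}\min(\delta,\sigma_1,\dots,\sigma_j).$$

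The second bound is possible because $\Delta$ vanishes near $K_j$.

The $g_j$ then converge locally uniformly on $\mathbb C^n$ to an entire mapping $g$ with $g(u,0)=u$. On $K_j$ we have $\|Dg-Dg_j\|\le\sigma_j/2$, so $Dg$ has rank $m$ at every real point. Thus $Sg$ is an analytic projection.

Let $\phi\ge0$ be bounded and continuous. Dominated convergence and $\boldsymbol\rho_j\ge0$ give

$$\int\phi(g(y))\hat f_t(y)\,dy=\lim_{j\to\infty}\int_{K_j}\phi(g_j(y))\hat f_t(y)\,dy\le\int\phi(b)f_t(b)\,db.$$

Hence $g_\#\hat\nu_t\le\nu_t$. Both are probability measures, so they are equal for every $t$.

*Step 6: the bound (2).* Choose $K_1$ so large that its complement contributes less than $\varepsilon/4$ to the difference in (2). At the first stage, use the last assertion of Lemma A.4. Use also the second inequality of Lemma A.2, with $\boldsymbol\ell(y,b)=\ell((\Phi')^{-1}(y),b)\,\boldsymbol q(y)$. Together with a small $\eta$, these make

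$$\left|\int_{K_1}\ell(y,g_1(y))\,\hat\nu_t(dy)-\int_{K_1}\!\int\ell(y,b)\,\kappa(y,db)\,\hat\nu_t(dy)\right|<\varepsilon/2$$

for every $t$. Finally, $\|g-g_1\|\le\delta$ on $K_1$. By uniform continuity of $\ell$ on compact sets, a small $\delta$ adds less than $\varepsilon/4$. □

### A.5 Proof of Theorem 4.2

Suppose (a) holds. By Lemma A.3 with $K=\emptyset$, the small perturbations in Definition 3.3 are also recovered by noisy rules. Theorem 4.1(i) then gives (b). Clearly (b) implies (c).

Suppose (c) holds, and let $\kappa_0$ recover $\boldsymbol f$. For each $k\ge1$, take a continuous compactly supported $\zeta_k$ with $0\le\zeta_k\le1$, equal to one on the ball of radius $k$. Put $h_k=\zeta_k/\int\zeta_k$ and $\lambda_k(y)=\int\zeta_k(b)\kappa_0(y,db)$. For $\eta_k\in(0,1)$, the rule

$$\kappa_k'(y,db)=(1-\eta_k\zeta_k(b))\,\kappa_0(y,db)+\eta_k\lambda_k(y)h_k(b)\,db$$

recovers $\boldsymbol f+\boldsymbol e_k$, where

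$$\boldsymbol e_k=\eta_k\Big(h_k\int\zeta_k\boldsymbol f-\zeta_k\boldsymbol f\Big).$$

This perturbation is continuous, has compact support and integrates to zero. By (c), for small $\eta_k$ some rule $\kappa_k''$ recovers $\boldsymbol f-\boldsymbol e_k$. Therefore

$$\kappa=\sum_{k\ge1}2^{-k-1}(\kappa_k'+\kappa_k'')$$

is a rule that recovers $\boldsymbol f$. If $Z$ lies in the ball of radius $k_0$, we may take

$$c_Z(y)=\sum_{k\ge k_0}\frac{2^{-k-1}\eta_k\lambda_k(y)}{\int\zeta_k}.$$

This is positive for every $y$, since $\lambda_k(y)\to1$. Thus $\kappa$ is noisy, which proves (a). □

### A.6 Proof of Theorem 4.3

*Necessity.* Let $Sg$ be an analytic projection. Cover $\mathbb R^n$ by charts in which $g$ is a coordinate projection. A partition of unity writes $\hat f$ as a countable sum of nonnegative continuous functions, each compactly supported in one chart. The image of each term under $g$ has a continuous density. That density is positive at $g(y)$ whenever the term is positive at $y$.

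The sum of these densities is lower semicontinuous. It is positive everywhere, since $\hat f>0$ and $g(u,0)=u$.

*Sufficiency.* Steps 1–5 of Appendix A.4 use only the following facts about $\mathcal R$: that $f\in\mathcal R(\emptyset)$, that its members are nonnegative, the existence of a tolerance as in Lemma A.3, and the first assertion of Lemma A.4. Redefine $\mathcal R(K)$ as the set of lower semicontinuous functions $\rho:\mathbb R^m\to(0,\infty]$ with $\int\rho=\hat\nu(K^c)$. The first two facts are immediate. A tolerance exists because such a function is bounded away from zero on each compact set.

For the last fact, note that $\int\rho>\hat\nu(U)$, since $\hat f$ is positive. The function $\rho$ is an increasing limit of nonnegative continuous compactly supported functions. Choose one of these, $\rho^*$, with

$$\theta:=\frac{\hat\nu(U)}{\int\rho^*}<1.$$

Take $N=1$, $\pi_1=1$ and $h_1=\rho^*/\int\rho^*$. Then $\rho-\hat\nu(U)h_1=\rho-\theta\rho^*$ is lower semicontinuous, is at least $(1-\theta)\rho>0$, and has integral $\hat\nu((K')^c)$. It therefore belongs to $\mathcal R(K')$. The construction of Appendix A.4 now gives an analytic projection that recovers $\nu$. □
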